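# ON THE COMPLEXITY OF RECOGNIZING STABILITY AND QUASI-STABILITY OF A VECTOR LEXICOGRAPHIC BOOLEAN PROBLEM WITH SUBMODULAR CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ submodular criteria on $\{0,1\}^n$, stability of the lexicographic set can be recognized with $m!\,\mathrm{poly}(n,m)$ evaluations of the criteria, and $(m!)^{1-o(1)}$ evaluations are necessary even for $n\le m^2$. For submodular quadratic criteria the same lower bound holds for calls to a solver that returns optimal sets but no values. If such criteria are given by their coefficients, the factor $m!$ in the running time cannot be replaced by $(m!)^{o(1)}$ unless FPT = W[1]. For quasi-stability the factor $2^m$ suffices, and $2^{o(m)}$ does not unless FPT = W[1]. The lower bounds also apply to approximating the corresponding radii within any factor.

**MSC 2020.** 90C31, 90C29, 68Q17.

Emelichev and Nikulin [1] studied the lexicographic set of a vector quadratic Boolean problem, that is, the union of the optimal sets for all $m!$ orders of the criteria. They found formulas for its stability and quasi-stability radii and criteria for these radii to be positive. Bounds for other optimality principles and for Hölder norms followed in [2], [3]. The formulas of [1] are exact, so what remains to be improved is the cost of applying them. Each formula and each criterion refers to the whole lexicographic set. We ask whether the enumeration of orders can be avoided.

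For one linear criterion, the stability radius of a given solution is computable in polynomial time whenever the optimization problem is [4]. Kuzmin [5] proved intractability of several radii for the multicriteria maximum cut problem, where a single criterion is already hard. The closest work on varying the order of the criteria comes from linguistics. A greedy algorithm decides whether a given solution is optimal for some order [6], [7]. Eisner [7] proved that it is NP-hard to decide whether some order has an optimum in a given regular set. We know of no earlier bounds in terms of $m$ for the two recognition problems arising from [1].

To isolate the cost of the orders, we take submodular criteria on the whole cube, so that each single order is handled in polynomial time. We show that the two criteria of [1], although similar in form, have different costs. Stability has factorial cost: unconditionally in two oracle models (Theorems 1 and 2), and in the weaker sense of Theorem 3 for explicit quadratic criteria if FPT ≠ W[1]. Quasi-stability has only exponential cost (Theorem 4), and so does stability for linear criteria (Corollary 2). Our algorithms decide whether a radius is positive; they do not compute it.

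Tables with one choice in each row are a standard source of factorial lower bounds [8]. For deriving running-time bounds from parameterized hypotheses, see [9], [10]. We do not use the Exponential Time Hypothesis, whose refutation was reported in 2026 (see [11]).

## 1. BASE DEFINITIONS

Let $N_m=\{1,\dots,m\}$ and $\mathbf E^n=\{0,1\}^n$. Logarithms are binary. We minimize a vector criterion $f=(f_1,\dots,f_m)$ on $\mathbf E^n$. In [1],
$$f_k(x)=\langle A_kx,x\rangle+\langle b_k,x\rangle ,\qquad k\in N_m. \tag{1}$$
Additive constants affect nothing below, and we allow them.

A function $g$ on $\mathbf E^n$ is *submodular* if
$$g(x)+g(x')\ge g(x\wedge x')+g(x\vee x')\quad\text{for all }x,x'.$$
Equivalently, its mixed second differences in any two distinct variables are nonpositive. Thus (1) is submodular exactly when every product $x_ix_j$, $i\ne j$, has a nonpositive total coefficient. Such a function is minimized by a minimum cut computation [12], and we call it a *cut criterion*.

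For a sequence $s=(s_1,\dots,s_j)$ of distinct indices, put $L(s)=Y_j$, where
$$Y_0=\mathbf E^n,\qquad Y_i=\arg\min\{f_{s_i}(x):x\in Y_{i-1}\}.$$
This is a full level set of the map $(f_{s_1},\dots,f_{s_j})$. If $s$ is a permutation of $N_m$, we call $L(s)$ a *cell*. The *lexicographic set* $L$ is the union of the cells. Their number is $\nu=|f(L)|\le m!$.

The sets of *weak* and *regular* optima are
$$S_1=\bigcup_{k\in N_m}L(k),\qquad S_2=\bigcup_{k:\ |L(k)|=1}L(k).$$
Clearly $S_2\subseteq L\subseteq S_1$ and $|S_2|\le m$.

An $\varepsilon$-perturbation adds to each $f_k$ a function of the form (1) whose coefficients have absolute value less than $\varepsilon$. The *stability radius* $\rho_1$ is the supremum of those $\varepsilon>0$ for which no $\varepsilon$-perturbation adds a point to $L$. The *quasi-stability radius* $\rho_2$ is the supremum of those for which none removes a point from $L$. Here $\sup\emptyset=0$. The problem is *stable* if $\rho_1>0$ and *quasi-stable* if $\rho_2>0$.

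An algorithm may be given the problem in three ways.

- **By coefficients.** The input is the rational data in (1), of total length $I$.
- **By a value oracle.** A query is a point $x$, and the answer is $f(x)$.
- **By a solver.** A query is a sequence $s$ of distinct indices. The answer is the entire set $L(s)$, without the values of the criteria.

We use the hypothesis FPT ≠ W[1] in the following form [13]: for no function $\Psi$ does an algorithm detect a clique of size $\kappa$ in an $\ell$-vertex graph in time $\Psi(\kappa)\ell^{O(1)}$. If $\Psi$ is required to be computable, the $o(\cdot)$ terms in our conditional bounds are to be read effectively, as usual.

## 2. PROPERTIES AND LEMMAS

**Property 1** ([1, Corollaries 1 and 2]). *The problem is stable if and only if $L=S_1$. It is quasi-stable if and only if $L=S_2$.*

We recall the reason, since it applies to arbitrary criteria. Small perturbations preserve strict inequalities, so the perturbed lexicographic set lies between $S_2$ and $S_1$. For the converse, note that $x\mapsto\|x-x^*\|_1$ is affine on $\mathbf E^n$. If $x^*\in L(k)$, adding a positive multiple of this function to $f_k$ makes $x^*$ a lexicographic optimum. If $x^*\notin S_2$, subtracting a positive multiple from every criterion leaves $x^*$ a minimizer of none.

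**Property 2.** *If $x,x'\in L$ and $f(x)\le f(x')$ componentwise, then $f(x)=f(x')$.*

This says that lexicographic optima are Pareto optimal.

A *lattice* is a nonempty subset of $\mathbf E^n$ closed under $\wedge$ and $\vee$. It is the solution set of those relations $x_i=0$, $x_i=1$, $x_i\le x_j$ that hold on it. We call this list its *description*. A submodular function can be minimized in polynomial time on a lattice with a known description, and its minimizers form a lattice [14, Chapters 45 and 49]. The description of the set of minimizers is found by $O(n^2)$ minimizations with one or two variables fixed. Hence we have the following.

**Property 3.** *For submodular criteria every $L(s)$ is a lattice. Its description is computable in polynomial time from a value oracle or, for cut criteria, from the coefficients.*

In the constructions we remove constraints by a penalty.

**Property 4.** *Let a lattice $F$ be defined by inequalities $x_i\le x_j$. Given functions $g_k$ on $\mathbf E^n$ and $M>2\max_{k,x}|g_k(x)|$, put*
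$$f_k=g_k+M\sum x_i(1-x_j),$$
*with one summand for each defining inequality. For nonempty $s$, the set $L(s)$ is obtained by minimizing $g_{s_1},g_{s_2},\dots$ successively, starting from $F$. If $g_k$ is submodular or a cut criterion, so is $f_k$.*

Indeed, every $f_k$ equals $g_k$ on $F$ and prefers each point of $F$ to each point outside it. For cut criteria a suitable $M$ is obtained from the sums of the absolute values of the coefficients.

The first lemma is the greedy test of Tesar and Smolensky [6], in the form given by Eisner [7, §4.1].

**Lemma 1.** *For submodular criteria one can decide in polynomial time whether a given point $x$ lies in $L$ and, if it does, find its cell.*

*Proof.* Start with the empty sequence $s$. Append an unused index $k$ as long as there is one with $x\in L(s,k)$. If all indices get used, we have found the cell of $x$.

Conversely, let $x\in L(s^*)$ for a permutation $s^*$, and let $k$ be the first index of $s^*$ missing from the current $s$. Each $x'\in L(s)$ agrees with $x$ in all criteria preceding $k$ in $s^*$. Therefore $f_k(x')\ge f_k(x)$, and $k$ can be appended. ∎

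The next lemma reduces the examination of one side of a cell to two points.

**Lemma 2.** *Let the criteria be submodular, let $F$ be a lattice and $G$ a cell, and let $e\in\{0,1\}^n\cup\{0,-1\}^n$. Suppose that*
$$H=\{x\in G:\ x+e\in F\}$$
*is nonempty. Then $H$ is a lattice. If its least and greatest points $x^-,x^+$ satisfy $x^-+e\in L$ and $x^++e\in L$, then all of $H+e$ lies in one cell.*

*Proof.* The points of $H$ agree on the support of $e$. So adding $e$ commutes with $\wedge$ and $\vee$ on $H$, and $H$ is a lattice.

Let $x\le x'$ be points of $H$, and recall that $f(x)=f(x')$. If $e\ge0$, submodularity for the pair $x+e,\ x'$ gives $f(x+e)\ge f(x'+e)$. If $e\le0$, submodularity for the pair $x,\ x'+e$ gives $f(x+e)\le f(x'+e)$.

In either case $f(x^-+e)$ and $f(x^++e)$ are comparable, and all vectors of $f(H+e)$ lie between them. By Property 2 the two are equal. ∎

We now describe the construction behind the factorial bounds. Fix positive integers $p,D,Q,R,t$ with $t!\ge Q+1$. The variables are $u_{jd}$ ($j\in N_p$, $d\in N_D$) and $c_0,\dots,c_Q$. Let $F$ be the lattice defined by
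$$u_{j1}\ge\dots\ge u_{jD}\quad(j\in N_p),\qquad c_0\ge c_1\ge\dots\ge c_Q .$$
Let $U$ be the set of tables $u$ satisfying the first group of inequalities. A table in $U$ is determined by its *digits* $\xi_j=\sum_du_{jd}\in\{0,\dots,D\}$. We write a point of $F$ as $(u,v)$, where
$$v=c_0+\dots+c_Q-1\in\{-1,0,1,\dots,Q\}.$$
Any function $\theta$ of one digit is affine on $F$:
$$\theta(\xi_j)=\theta(0)+\sum_{d=1}^D\bigl(\theta(d)-\theta(d-1)\bigr)u_{jd}. \tag{2}$$
The same holds for any function of $v$. We extend such functions to the cube by these affine expressions.

Let $\delta(u)$ be an affine function with an integer constant term and positive integer coefficients. Assign distinct permutations $\pi_v$ of $N_t$ to the $Q+1$ values $v\neq0$. Take the following functions.

1. The zero function.
2. $\alpha_j=\sum_du_{jd}$ for $j\in N_p$, and $\beta_d=-\sum_ju_{jd}$ for $d\in N_D$.
3. For $i\in N_t$, the function $\sigma_i(v)$ equal to the position of $i$ in $\pi_v$ if $v\ne0$, and to $t+1$ if $v=0$. Position criteria of this kind appear in [7, §5.1].
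4. $h_0=c_1+(1-c_0)(2\delta(u)-1)$.
5. Submodular functions $h_1,\dots,h_R$, called *tests*, such that for all $u\in U$ and $v\ge1$,
$$h_i(u,-1)=1,\qquad h_i(u,0)=0,\qquad h_i(u,v)\ne0,\qquad h_i(u,v)>0\ \text{ if }\delta(u)<0. \tag{3}$$

The functions in items 1–4 are cut criteria. Applying Property 4, we obtain a problem on the whole cube with
$$m=p+D+t+R+2,\qquad n=pD+Q+1. \tag{4}$$

**Lemma 3.** *This problem is unstable if and only if some $u\in U$ satisfies*
$$\delta(u)=0\quad\text{and}\quad\min_{v\ge1}h_i(u,v)<0\ \text{ for every }i\in N_R. \tag{5}$$

*Proof.* Because of the zero function, $S_1=F$. We show that $F\setminus L$ consists exactly of the points $(u,0)$ with $u$ satisfying (5).

Fix $u\in U$ with digits $\xi_j$. Apply first all $\alpha_j$ with $\xi_j=0$, then $\beta_1$, then all $\alpha_j$ with $\xi_j=1$, then $\beta_2$, and so on. End with the $\alpha_j$ for which $\xi_j=D$. By induction, the points remaining after $\beta_d$ are those whose $j$th digit equals $\xi_j$ when $\xi_j<d$ and is at least $d$ otherwise. At the end exactly the set
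$$F_u=\{(u,v):-1\le v\le Q\}$$
remains.

If $v\ne0$, continue with the functions $\sigma_i$ in the order $\pi_v$. After $j\ge1$ of them, the remaining values are those $v'\ne0$ for which $\pi_{v'}$ and $\pi_v$ share their first $j$ entries. Hence $(u,v)\in L$.

Now let $v=0$, and suppose that (5) fails. If $\delta(u)>0$, then $(u,0)$ is the only minimizer of $h_0$ on $F_u$. If $\delta(u)\le0$, then by (3) it is the only minimizer of some test on $F_u$. Continuing with that function gives $(u,0)\in L$.

Finally, suppose that (5) holds. The functions in items 1 and 2 are constant on $F_u$. Every other function takes a smaller value somewhere on $F_u$ than at $(u,0)$. For $\sigma_i$ this holds by definition, for $h_0$ because $h_0(u,-1)=-1$, and for the tests by (5). In any order, the first function from items 3–5 therefore exhibits a point lexicographically better than $(u,0)$. So $(u,0)\notin L$. ∎

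## 3. THE STABILITY RADIUS

By Property 1, $m!+m$ solver calls determine whether $\rho_1>0$. This does not yet bound the running time, because one must still decide whether the cells cover $S_1$, and these sets may be exponentially large. Lemma 2 removes this difficulty.

**Theorem 1.** *For submodular criteria on $\mathbf E^n$ given by a value oracle, stability can be recognized with $\nu\,(nm)^{O(1)}\le m!\,(nm)^{O(1)}$ queries and arithmetic operations. For cut criteria given by coefficients, time $\nu I^{O(1)}$ suffices.*

*Proof.* For each $k$ we decide whether the lattice $F=L(k)$ is contained in $L$. Note that a cell meeting $F$ lies in $F$.

Group the coordinates that are not constant on $F$ into *blocks*, two coordinates sharing a block when they are equal throughout $F$. A *step* is the indicator vector of a block or its negative. There are at most $2n$ steps.

The inequalities $x_i\le x_j$ valid on $F$ partially order the blocks. If $x\in F$ has blocks equal to 1, setting a minimal one of them to 0 violates no relation of the description. Repeating this leads to the unique point of $F$ whose blocks are all 0. Thus any two points of $F$ are joined by steps inside $F$.

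Start a list with one cell $L(s)$, where $s_1=k$. For each listed cell $G$ and each step $e$, consider the set $H$ of Lemma 2. It is defined by the description of $G$, by fixing the coordinates in the support of $e$, and by the description of $F$ applied to $x+e$. These relations are again implications and fixed values. Propagation therefore finds $x^-$ and $x^+$, or shows that $H=\emptyset$, in polynomial time.

If $H\ne\emptyset$, test $x^-+e$ and $x^++e$ by Lemma 1. If one of them is outside $L$, it lies in $S_1\setminus L$, and the problem is unstable. Otherwise their common cell contains $H+e$. Add this cell to the list if it is new.

If the search ends with no failed test, the union of the listed cells is nonempty and closed under steps inside $F$. It therefore equals $F$, and $F\subseteq L$. For each $k$ at most $\nu$ cells are processed. Keeping their descriptions in a search tree makes the work per cell polynomial. ∎

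The factor $m!$ is optimal up to $o(1)$ in the exponent, with no complexity assumption.

**Theorem 2.** *Every algorithm that recognizes stability with error probability at most $1/3$ makes at least $(m!)^{1-o(1)}$ queries in the worst case, even for $n\le m^2$, in each of the following settings:*

*(a) submodular criteria given by a value oracle;*

*(b) cut criteria given by a solver.*

*Proof.* For large $m$, use Lemma 3 with
$$Q=R=1,\qquad t=2,\qquad D=\lfloor m/\log m\rfloor,\qquad p=m-D-5 .$$
By (4), there are $m$ criteria and $n=pD+2\le m^2$ variables. Choose $T$ so that $W=\{u\in U:\|u\|_1=T\}$ is as large as possible. Then
$$|W|\ge\frac{(D+1)^p}{pD+1}=2^{(1-o(1))m\log m}=(m!)^{1-o(1)}. \tag{6}$$
Put $\delta(u)=\|u\|_1-T$ and
$$h_1=1-c_0+2c_1\varphi(u).$$
This function is submodular whenever $\varphi$ is nonincreasing and submodular.

In each setting we define a function $\varphi_0$ and, for every $w\in W$, a function $\varphi_w$. All of them will have odd values and be positive where $\delta\le0$, with the single exception $\varphi_w(w)=-1$. Then (3) holds. By Lemma 3, the problem $Z_0$ built from $\varphi_0$ is stable, and every problem $Z_w$ built from $\varphi_w$ is unstable. We use the same penalty $M$ in all these problems. We show that each query distinguishes $Z_0$ from at most one $Z_w$.

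(a) We use the standard device of changing one value of a strictly submodular function. Put
$$\varphi_0(u)=1+2\bigl(T^2-\|u\|_1^2\bigr),$$
and obtain $\varphi_w$ by lowering the value at $w$ by 2. The first differences of $\varphi_0$ are at most $-2$, and its mixed second differences equal $-4$. Hence $\varphi_w$ is also nonincreasing and submodular. A value query distinguishes $Z_0$ from $Z_w$ only if its $u$-part equals $w$.

(b) Put $K=2pD+2$ and
$$\varphi_0(u)=1-K\delta(u),\qquad \varphi_w(u)=2\|u-w\|_1-1-K\delta(u).$$
Both functions are affine with negative coefficients, so $h_1$ is a cut criterion. Both are negative where $\delta>0$. Their signs therefore differ only at $u=w$.

A query not containing $h_1$ has the same answer in all the problems. For any other query, let $Y\subseteq F$ be the lattice reached just before $h_1$, with $Y=F$ if $h_1$ comes first. This lattice is the same in all the problems.

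If $Y$ has no point with $v=1$, all versions of $h_1$ agree on $Y$. Otherwise the greatest point of $Y$ has the form $(\bar u,1)$. In every version it is the only minimizer of $h_1$ among the points of $Y$ with $v=1$. Its value is at most $-2$ or at least $2$, while points with $v\le0$ have value 0 or 1. So the set of minimizers of $h_1$ on $Y$ depends only on the sign of $\varphi(\bar u)$. The later criteria are common to all the problems. Thus the query distinguishes $Z_0$ from $Z_w$ only if $w=\bar u$.

To finish, let an algorithm make at most $\tau$ queries. For fixed random bits, its run on $Z_w$ coincides with its run on $Z_0$ for all but at most $\tau$ points $w$. For every $w$ the two runs must differ with probability at least $1/3$. Summing over $w$ gives $\tau\ge|W|/3$, and (6) applies. ∎

We next treat algorithms that see all the coefficients.

**Theorem 3.** *For cut criteria on $\mathbf E^n$ given by coefficients, the following hold.*

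*(a) Recognizing stability is coNP-complete.*

*(b) Unless FPT = W[1], it cannot be done in time $(m!)^{o(1)}I^{O(1)}$. In particular, time $2^{O(m)}I^{O(1)}$ is then impossible.*

*(c) Suppose it can be done in time $(m!)^\gamma I^{O(1)}$, where $0<\gamma\le1$. Then for all fixed $\kappa\ge r\ge2$, a clique of size $\kappa$ in an $r$-uniform hypergraph on $\ell$ vertices can be detected in time $O(\ell^{\gamma\kappa+Cr})$, with $C$ independent of $\kappa$ and $r$.*

*Proof.* A point of $S_1\setminus L$ certifies instability and is checked by Property 3 and Lemma 1. So the problem is in coNP.

Take an $r$-uniform hypergraph on $\ell\ge16$ vertices with at least one edge, and let $2\le r\le\kappa\le\ell$. Put
$$\lambda=\log\ell,\qquad D=\Bigl\lceil\frac{\lambda}{(\log\lambda)^2}\Bigr\rceil,\qquad q=\Bigl\lceil\frac{\lambda}{\log(D+1)}\Bigr\rceil,$$
$$T=\kappa qD,\qquad a=\lceil\log(T+1)\rceil,\qquad p=\kappa q+a .$$
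Give the vertices distinct codes in $\{0,\dots,D\}^q$. Split the first $\kappa q$ digits of $u$ into $\kappa$ *words* of length $q$, and put
$$\delta(u)=\sum_{j=1}^{\kappa q}\xi_j+\sum_{i=1}^a2^{i-1}\xi_{\kappa q+i}-T .$$
Whatever the words are, the last $a$ digits can be chosen in $\{0,1\}$ so that $\delta(u)=0$.

Number the ordered $r$-tuples of vertices that form an edge by $1,\dots,Q$, so that $Q\le\ell^r$. Let $t$ be the least integer with $t!\ge Q+1$. There will be one test for each $r$-element set $B\subseteq N_\kappa$, so $R=\binom\kappa r$.

List the words indexed by $B$ in increasing order of index. For $v\in N_Q$, let $\mu_{Bv}(u)$ be the number of digits in which they differ from the codes of the vertices of tuple $v$. This is a sum of $\{0,1\}$-valued functions of distinct digits. By (2) it is affine, and the coefficients of the variables lie in $\{-1,0,1\}$. Define
$$\psi_{B0}=0,\qquad \psi_{Bv}=2\mu_{Bv}-1-4v\delta\quad(v\in N_Q),$$
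$$h_B=1-c_0+\sum_{v=1}^Qc_v\,(\psi_{Bv}-\psi_{B,v-1}).$$
Every variable has coefficient at most $2\cdot2-4=0$ in $\psi_{Bv}-\psi_{B,v-1}$. Hence $h_B$ is a cut criterion.

For $u\in U$ and $v\ge1$ we have $h_B(u,v)=\psi_{Bv}(u)$. This number is odd, and it is positive when $\delta(u)<0$. So (3) holds. When $\delta(u)=0$, it is negative exactly if $\mu_{Bv}(u)=0$.

By Lemma 3, the problem is unstable exactly when there are $\kappa$ words of which every $r$ encode the vertices of an edge. Any two of the words belong to such an $r$-set, so the encoded vertices are distinct. Thus instability is equivalent to the existence of a clique of size $\kappa$.

The construction takes time $\ell^{O(r)}$, with an absolute constant in the exponent. Taking $r=2$ proves (a).

Now fix $\kappa$ and $r$, and let $\ell\to\infty$. Then $q=(1+o(1))\lambda/\log\lambda$. From $(t-1)!\le\ell^r$ we get $t\le(r+o(1))\lambda/\log\lambda$. The numbers $D,a,R$ are $o(\lambda/\log\lambda)$. By (4),
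$$m\le(\kappa+r+o(1))\frac{\lambda}{\log\lambda},\qquad m!\le m^m\le\ell^{\kappa+r+o(1)}. \tag{7}$$
This proves (c).

For (b), take $r=2$ and suppose that time $(m!)^{\eta(m)}I^{O(1)}$ suffices, where $\eta(m)\to0$. Since $m\ge D\to\infty$, estimate (7) gives $(m!)^{\eta(m)}\le\ell$ for all $\ell\ge\ell_0(\kappa)$. For such $\ell$ we detect a clique in time $\ell^{O(1)}$, with an exponent independent of $\kappa$. For smaller $\ell$ the time is bounded by a function of $\kappa$. Hence FPT = W[1]. ∎

A multiplicative approximation of a number tells whether that number is zero. This gives the following.

**Corollary 1.** *The lower bounds of Theorems 2 and 3 hold, in the same models and under the same assumptions, for approximating $\rho_1$ within any finite factor.*

The quadratic terms are essential for these bounds on the cube.

**Corollary 2.** *There are stable problems with cut criteria, $n\le m^2$ and $\nu=(m!)^{1-o(1)}$. A stable problem with linear criteria on $\mathbf E^n$ has $\nu\le m2^{m-1}$, and stability of linear problems on $\mathbf E^n$ can be recognized in time $2^mI^{O(1)}$.*

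*Proof.* In the problem $Z_0$ of Theorem 2(b) we have $L=F$, and the functions $\alpha_j,\sigma_i$ separate the points of $F$. Hence $\nu=3(D+1)^p=(m!)^{1-o(1)}$.

Now let $f(x)=\sum_ix_ib^i$, with $b^i\in\mathbb R^m$, define a stable problem. Each $L(k)$ is a subcube. Let $J$ be the set of its free coordinates $i$ with $b^i\ne0$.

Suppose that $\sum_{i\in J}\theta_ib^i=0$ with $\theta\ne0$. Choose $x\in L(k)$ with $x_i=0$ when $\theta_i>0$ and $x_i=1$ when $\theta_i<0$. By stability, $x\in L(s)$ for some permutation $s$. Flipping $x_i$ shows that each nonzero term $\theta_ib^i$ is lexicographically positive in the order $s$. Such vectors cannot sum to zero.

So the vectors $b^i$, $i\in J$, are linearly independent. Their $k$th coordinates vanish, whence $|J|\le m-1$ and $|f(L(k))|\le2^{m-1}$. Summing over $k$ bounds $\nu$. For the running time, use the algorithm of Theorem 1 and report instability as soon as one of its lists exceeds $2^{m-1}$ cells. ∎

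## 4. THE QUASI-STABILITY RADIUS

A quasi-stable problem has at most $m$ lexicographic optima [1]. This allows us to replace orders of the criteria by subsets.

**Theorem 4.** *(a) For arbitrary criteria, quasi-stability can be recognized with at most $m^22^m$ solver calls. For cut criteria on $\mathbf E^n$ given by coefficients, time $2^mI^{O(1)}$ suffices.*

*(b) For such cut criteria, recognizing quasi-stability is coNP-complete. Unless FPT = W[1], it cannot be done in time $2^{o(m)}I^{O(1)}$.*

*Proof.* (a) For $P\subseteq N_m$, let $\mathcal Y(P)$ be the family of distinct sets $L(s)$, where $s$ runs over the orderings of $P$. These sets are level sets of the same map, so they are disjoint. Each contains a point of $L$. Hence $|\mathcal Y(P)|>m$ rules out quasi-stability.

Compute the families in order of increasing $|P|$, keeping one sequence for each set. Stop if some family has more than $m$ members. The members of $\mathcal Y(P)$ are obtained by minimizing $f_k$ on the members of $\mathcal Y(P\setminus\{k\})$, for $k\in P$. This takes at most $m^2$ calls for each $P$.

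If we do not stop, then $L=S_2$ exactly when every member of $\mathcal Y(N_m)$ is a singleton equal to some $L(k)$. Property 3 gives the time bound.

(b) A point of $L\setminus S_2$ is a certificate checkable in polynomial time, so the problem is in coNP.

Let $\Phi$ be a formula in conjunctive normal form with $p$ variables, whose $i$th clause has $w_i\ge1$ literals. Introduce variables $z,y_1,\dots,y_p$ and $c_{il}$ for $0<l<w_i$. Write $c_{i0}=z$ and $c_{iw_i}=y_1$. Let $F$ be defined by
$$z\ge y_1\ge\dots\ge y_p,\qquad z\ge c_{il}\ge y_1 .$$
It has three kinds of points:

- the zero point $x^0$;
- for $j\in N_p$, the point $x^j$ in which exactly $j$ of the $y$-variables equal 1;
- the *inner* points, with $z=1$, $y=0$ and arbitrary $c_{il}$ for $0<l<w_i$.

Put $y_{p+1}=0$. For $j\in N_p$, the function $\chi_j=y_j-y_{j+1}$ is the indicator of $x^j$ on $F$. Also put $\chi_0=0$. Apply Property 4 to the $m=2p+2$ cut criteria
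$$z,\qquad h=y_1-z-2\chi_p,\qquad g_{ja}=\chi_j-\chi_{j-1}+\sum c_{i,l-1}(1-c_{il}),$$
where $j\in N_p$ and $a\in\{0,1\}$. The sum runs over the pairs $(i,l)$ for which the $l$th literal of clause $i$ becomes false when variable $j$ is given the value $a$. These sums vanish at $x^0,\dots,x^p$.

The point $x^0$ is the only minimizer of $z$. For $1\le j<p$, the point $x^j$ is the only minimizer of $g_{j+1,a}$. The point $x^p$ is the only minimizer of $h$. The two remaining criteria $g_{1a}$ have $x^0$ among their minimizers. Hence $S_2=\{x^0,\dots,x^p\}$, and quasi-stability fails exactly when $L$ contains an inner point. We show that this happens exactly when $\Phi$ is satisfiable.

Let $(a_1,\dots,a_p)$ satisfy $\Phi$. In each clause let the sequence $c_{i0},\dots,c_{iw_i}$ drop from 1 to 0 once, at a true literal. This gives an inner point $x$ with $g_{ja_j}(x)=0$ for all $j$.

Apply $g_{1a_1},\dots,g_{pa_p}$ in this order. The first is nonnegative on $F$. For $j\ge2$, the $j$th is negative only at $x^{j-1}$. By induction, step $j$ keeps $x$ and removes $x^j$. After these steps, $h$ leaves only inner points, since it equals $-1$ on them and 0 at $x^0$.

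Conversely, let an inner point $x$ be optimal for some order, and let $P$ be the set of criteria preceding $h$. They are nonnegative at $x$ and vanish at $x^0$. Hence they all vanish at $x$, and in particular $z\notin P$.

We claim that for every $j$ the set $P$ contains some $g_{ja_j}$. Otherwise take the largest $j$ for which this fails. If $j=p$, then $x^p$ ties with $x$ on $P$ and has a smaller value of $h$. If $j<p$, all criteria of $P$ are nonpositive at $x^j$, and one of them equals $-1$ there. Both cases contradict the optimality of $x$.

At $x$, every clause $i$ has $c_{i0}=1$ and $c_{iw_i}=0$. So some product $c_{i,l-1}(1-c_{il})$ equals 1. It occurs in none of the $g_{ja_j}$, since these vanish at $x$. The corresponding literal is therefore true under $(a_1,\dots,a_p)$. Thus $\Phi$ is satisfiable, and coNP-hardness follows.

Finally, the existence of a clique of size $\kappa\ge2$ in an $\ell$-vertex graph is expressed by a formula on $\kappa$ words of $\lceil\log\ell\rceil$ bits. For each two words and each pair of values not encoding an edge, one clause excludes that pair. There are $O(\kappa^2\ell^2)$ clauses, and the reduction gives $m=2\kappa\lceil\log\ell\rceil+2$. A factor $2^{o(m)}$ is at most $\ell$ for $\ell\ge\ell_0(\kappa)$. As in Theorem 3, time $2^{o(m)}I^{O(1)}$ would imply FPT = W[1]. ∎

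**Corollary 3.** *For cut criteria on $\mathbf E^n$ given by coefficients, approximating $\rho_2$ within any finite factor is impossible in polynomial time unless P = NP, and in time $2^{o(m)}I^{O(1)}$ unless FPT = W[1].*

We close with an example. Corollary 4 of [1], as printed, states that quasi-stability is equivalent to $|L|\le m$. Only the necessity of this inequality holds, and only necessity was used above. Let $n=m=2$, $f_1=x_1$ and $f_2=x_2$. Then $L=\{(0,0)\}$. For every $\varepsilon>0$, the criteria $x_1-\varepsilon x_2$ and $x_2-\varepsilon x_1$ have the lexicographic set $\{(0,1),(1,0)\}$. Thus $|L|\le m$, but $\rho_2=0$.

## REFERENCES

[1] V. A. Emelichev and Yu. V. Nikulin, *On stability and quasi-stability of a vector lexicographic quadratic Boolean programming problem*, Rev. Anal. Numér. Théor. Approx., **30** (2001), no. 1, 35–46.

[2] V. A. Emelichev and Yu. V. Nikulin, *Stability measures for multicriteria quadratic Boolean programming problem of finding extremum solutions*, Tr. Inst. Mat., **25** (2017), no. 2, 82–90.

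[3] V. A. Emelichev and Yu. V. Nikulin, *Aspects of stability for multicriteria quadratic problems of Boolean programming*, Bul. Acad. Ştiinţe Repub. Mold. Mat., (2018), no. 2, 30–40.

[4] N. Chakravarti and A. P. M. Wagelmans, *Calculation of stability radii for combinatorial optimization problems*, Oper. Res. Lett., **23** (1998), 1–7.

[5] K. G. Kuzmin, *A general approach to the calculation of stability radii for the max-cut problem with multiple criteria*, J. Appl. Ind. Math., **9** (2015), 527–539.

[6] B. Tesar and P. Smolensky, *Learnability in Optimality Theory*, MIT Press, 2000.

[7] J. Eisner, *Easy and hard constraint ranking in Optimality Theory: algorithms and complexity*, Proc. 5th Workshop of ACL SIGPHON, 2000, 22–33; arXiv:cs/0102019.

[8] D. Lokshtanov, D. Marx and S. Saurabh, *Slightly superexponential parameterized problems*, SIAM J. Comput., **47** (2018), 675–702.

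[9] K. A. Abrahamson, R. G. Downey and M. R. Fellows, *Fixed-parameter tractability and completeness IV: on completeness for W[P] and PSPACE analogues*, Ann. Pure Appl. Logic, **73** (1995), 235–276.

[10] H. Molter, *Running-time lower bounds under FPT ≠ W[1]*, arXiv:2611.26080, 2026.

[11] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi, *After ETH: foundations of subexponential parameterized algorithms*, arXiv:2612.03668, 2026.

[12] J.-C. Picard and H. D. Ratliff, *Minimum cuts and related problems*, Networks, **5** (1975), 357–370.

[13] R. G. Downey and M. R. Fellows, *Fixed-parameter tractability and completeness II: on completeness for W[1]*, Theoret. Comput. Sci., **141** (1995), 109–131.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
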